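\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Heat capacity and source from one measurement]{Generic determination of the heat capacity and the source in a parabolic equation from one partial boundary measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of both $a(x)$ and $F(x)$ in $a\,\partial_tu-\Delta u=F(x)G(x,t)$ from one temperature record on an arbitrarily small part of the boundary of an insulated body of dimension $N\ge2$. The known factor $G$ is separated or polynomial in time and satisfies mild nondegeneracy conditions. No condition is placed on the rays of the medium. First, for a residual set of sources with prescribed upper and lower bounds, and for every smooth $a$, the record on a smooth boundary patch determines $(a,F)$ among all smooth capacities and all bounded sources. Second, if the large eigenvalues are simple and the modal amplitudes of the source have a subexponential lower bound, then the true pair is the unique minimizer of a travel time functional among all pairs in $C^1\times L^2$ with the same record. This hypothesis holds for generic $a$, almost surely after a small smooth random perturbation of any source. It gives a convergent Tikhonov method for the two unknowns.
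\end{abstract}

\maketitle

\section{Introduction}

An inverse source problem asks for the cause of a diffusion process, given the trace that the process leaves on an accessible part of the boundary. Most of the theory supposes that the medium is known. In medical imaging or pollutant detection, however, the medium is as hard to reach as the source, and a wrong medium leads to a wrong source. We show in this paper that, generically, the record used to find the source also determines the medium.

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected Lipschitz domain, let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, and let $T>0$. Write $\Omega_T=\Omega\times(0,T)$ and $\Gamma_T=\Gamma\times(0,T)$. We consider
\begin{equation}\label{direct}
\begin{cases}
a(x)\,\partial_tu-\Delta u=F(x)G(x,t), & (x,t)\in\Omega_T,\\
u(x,0)=0, & x\in\Omega,\\
\partial_\nu u=0, & (x,t)\in\partial\Omega\times(0,T),
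\end{cases}
\end{equation}
with a known function $G$. The problem is to find the heat capacity $a>0$ and the source $F$ from the single measurement
\begin{equation}\label{data}
\mathcal M(a,F)=u|_{\Gamma_T}.
\end{equation}
Some pairs must be excluded. If $G=1$ and $F=a$, then $u=t$ whatever $a$ is. The natural question is therefore whether uniqueness holds generically.

Sharma, Beilina and Sakthivel \cite{SBS} studied \eqref{direct}--\eqref{data} with $a$ known and $d_1\le F\le d_2$. They proved existence, uniqueness and local stability of the minimizer of a Tikhonov functional, and computed it on a square and a cube. Stability estimates for the source itself, in a known medium and with $G=g(t)$, can be found in \cite{LLZ} and the references there. Conversely, a coefficient can be found from one measurement by the method of Bukhgeim and Klibanov \cite{BK} if the state at one time is known. When this is the initial time, the result of \cite{IY} needs a geometric condition on $\Gamma$.

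Less is known when the medium and the excitation are both unknown. In one dimension the problem reduces to inverse Sturm--Liouville theory; see Suzuki and Murayama \cite{SM} and Feizmohammadi \cite{Fe}. In higher dimensions it has mostly been studied for waves, as the recovery of the sound speed and the initial pressure in photoacoustic tomography. The linearized problem is unstable \cite{SU}. Uniqueness is known under structural hypotheses, such as radial symmetry, independence of one variable, harmonicity or monotonicity \cite{FH,LU,KM,KU}. Recent results for parabolic equations also impose a structure on the unknowns \cite{Pa}, or use a one-parameter family of initial states \cite{Kl}.

Closest to our work are the papers of Lassas and Oksanen \cite{LO} and of Feizmohammadi and Krupchyk \cite{FK}. One record gives eigenvalues and traces of eigenfunctions, but each trace is multiplied by an unknown Fourier coefficient of the source. Thus the norming constants, which the boundary control method \cite{KKL} requires, are lost. In \cite{LO} a similar loss is overcome by a lower bound for the boundary traces of eigenfunctions. In \cite{FK} generic uniqueness from one passive measurement is proved on closed manifolds, under geometric or observability hypotheses on the observation set. Hypotheses of this kind can fail for a small patch or a trapping medium, and we make none.

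Under Assumption \ref{ass} on $G$, which covers $G=1$ and all the factors used in \cite{SBS}, our results are the following.
\begin{itemize}
\item The set $\{d_1\le F\le d_2\}\subset L^2(\Omega)$ has a residual subset with this property. If $F$ belongs to it, $a$ is any smooth capacity and $\Gamma$ is smooth, then $\mathcal M(a,F)$ determines $(a,F)$ among all smooth capacities and all bounded sources (Theorem \ref{main1}). The residual set does not depend on $a$, $G$, $\Gamma$ or $T$.
\item The sources in that set are discontinuous, so we prove a second theorem, which admits smooth sources. Call $(a,F)\in C^1\times L^2$ fully excited if the large eigenvalues $\lambda_j$ are simple and the corresponding modal amplitudes have modulus at least $\exp(-\lambda_j^\kappa)$, with $\kappa<1/2$. Among all pairs in $C^1\times L^2$ with the same data, such a pair is the only one with the smallest travel times to $\Gamma$. In particular, $\mathcal M$ is injective on the fully excited pairs (Theorem \ref{main2}).
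\item For a residual set of capacities, every source becomes fully excited, almost surely, after an arbitrarily small smooth random perturbation (Theorem \ref{generic}).
\item For a fully excited pair, the minimizers of a Tikhonov functional with a travel time penalty, over a compact class of capacities, converge to the true pair as the noise tends to zero. The convergence of the source is weak (Theorem \ref{tikh}).
\end{itemize}

The proof of the first result rests on the fact that wave propagation does not preserve $L^\infty$ \cite{Li,SSS}. A wrong medium would focus some oscillation of the true source and would need an unbounded source to explain the data. This is related in spirit to autofocus methods in imaging \cite{Tr}. For the second result we follow \cite{LO} in transferring waves from one medium to the other, but we bound the transfer by means of the source and not of the geometry. We then compare the two media at the same point by using that they have the same harmonic functions. Harmonic test functions were used for the joint problem in \cite{LU,KM,KU}, and Paley--Wiener multipliers in \cite{Fe,FK}.

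Section \ref{s2} puts the data in spectral form. Section \ref{s3} proves uniqueness for generic admissible sources. Section \ref{s4} contains the minimum principle and the reconstruction method, and Section \ref{s5} concludes the paper.

\section{Mathematical Analysis of the Direct Problem and the Data}\label{s2}

\subsection{Function Spaces and Assumptions}
For $1\le k\le\infty$, let $C^k_+(\overline\Omega)$ be the set of restrictions to $\overline\Omega$ of $C^k(\R^N)$ functions that are positive on $\overline\Omega$. For fixed $0<d_1<d_2$, the admissible set
\[
\mathcal F=\{F\in L^2(\Omega): d_1\le F\le d_2\ \text{a.e.}\}
\]
is a complete metric space with the $L^2$ distance. A set is residual if it contains a countable intersection of dense open sets.

\begin{assumption}\label{ass}
The function $G$ has one of the two forms
\begin{itemize}
\item[(G1)] $G(x,t)=G_0(x)g(t)$ with $0\ne g\in L^2(0,T)$, in which case we put $m=0$;
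\item[(G2)] $G(x,t)=\sum_{k=0}^mG_k(x)t^k/k!$.
\end{itemize}
For some $\sigma\in(0,1/2)$ and $\beta,C>0$ we have
\[
G_k\in L^\infty(\Omega)\cap H^\sigma(\Omega),\qquad |G_k|\le C|G_0|,\qquad |G_0|^{-\beta}\in L^1(\Omega).
\]
Moreover, $G_0$ is continuous and nonzero on a dense open subset of $\Omega$.
\end{assumption}

This assumption is in force throughout. It allows $G$ to jump and to change sign.

For $a\in C^1_+(\overline\Omega)$ put $(f,f')_a=\int_\Omega aff'\,dx$. Let $A=-a^{-1}\Delta$ be the Neumann operator, that is, the self-adjoint operator associated with this inner product and the form $\int_\Omega|\nabla f|^2dx$ on $H^1(\Omega)$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, with orthonormal eigenfunctions $\phi_j$. We have (see \cite{Da})
\begin{equation}\label{weyl}
\lambda_j\ge cj^{2/N},\qquad \|\phi_j\|_{L^\infty(\Omega)}\le C\lambda_j^{N/4},\qquad j\ge1.
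\end{equation}
Let $P(\lambda)$ be the orthogonal projection onto $\ker(A-\lambda)$, which is zero if $\lambda$ is not an eigenvalue. Put $\Pi=I-P(0)$. Negative powers of $A$ act on the range of $\Pi$. When two pairs $(a_\ell,F_\ell)$, $\ell=1,2$, are compared, the associated objects carry the index $\ell$.

For $F\in L^2(\Omega)$, problem \eqref{direct} has a unique weak solution, given by Duhamel's formula. Testing with $\partial_tu$ gives
\begin{equation}\label{energy}
\|u\|_{H^1(\Omega_T)}\le C\|FG\|_{L^2(\Omega_T)},
\end{equation}
where $C$ depends only on $T$ and $\min a$.

We use two known unique continuation theorems.
\begin{itemize}
\item[(U1)] If a vector-valued function $U\in H^1_{\rm loc}$ satisfies $|\Delta U|\le C|U|$ in a connected open set and vanishes on a nonempty open subset, then $U=0$. This follows by summing the Carleman estimate for $\Delta$ over the components; see \cite[Section 17.2]{Ho}.
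\item[(U2)] (Tataru \cite{Ta}.) Let $a(x)>0$ be of class $C^1$, and let $w\in H^1_{\rm loc}$ solve $a\,\partial_t^2w=\Delta w$ near $(x_0,t_0)$. Let $\Psi$ be smooth, with $\Psi=0$ and $|\nabla_x\Psi|^2>a|\partial_t\Psi|^2$ at that point. If $w=0$ in $\{\Psi<0\}$ near $(x_0,t_0)$, then $w=0$ near $(x_0,t_0)$.
\end{itemize}
If an $H^1$ solution has zero trace and zero weak normal derivative on an open part of $\Gamma$, then its extension by zero across that part is again a solution. Hence (U1) also applies to zero Cauchy data on $\Gamma$.

\subsection{Spectral Form of the Data}
To a pair $(a,F)$ we associate the functions
\begin{equation}\label{defh}
f_k=\frac{FG_k}{a},\qquad h=\sum_{k=0}^m(-A)^{-k}\Pi f_k,
\end{equation}
and the \emph{modal amplitudes}
\begin{equation}\label{defc}
c_j=(h,\phi_j)_a=\int_\Omega Fq_j\,dx,\qquad q_j=\phi_j\sum_{k=0}^m(-\lambda_j)^{-k}G_k,\qquad j\ge1.
\end{equation}
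For $G=g(t)$ these are simply $c_j=\int_\Omega F\phi_j\,dx$.

\begin{Lemma}\label{spectral}
Let $(a_\ell,F_\ell)\in C^1_+(\overline\Omega)\times L^2(\Omega)$ and $\mathcal M(a_1,F_1)=\mathcal M(a_2,F_2)$. Then
\begin{equation}\label{match}
P_1(\lambda)h_1=P_2(\lambda)h_2\quad\text{on }\Gamma,\qquad\text{for all }\lambda>0.
\end{equation}
\end{Lemma}

\begin{proof}
In case (G1), $u(t)=\int_0^tg(t-s)e^{-sA}f_0\,ds$. The trace of $e^{-sA}f_0$ is integrable near $s=0$ and analytic for $s>0$, with values in $L^2(\Gamma)$. By Titchmarsh's convolution theorem, these traces agree for the two pairs on some interval $(0,T')$. Hence they agree for all $s>0$.

In case (G2), put $S(t)=\sum_k\Pi f_k\,t^k/k!$. The polynomial $p=\sum_k(-1)^kA^{-k-1}S^{(k)}$ solves $p'+Ap=S$, and $p(0)=A^{-1}h$. Adding the constant mode, we get
\begin{equation}\label{poly}
u(t)=\widetilde p(t)-e^{-tA}A^{-1}h,
\end{equation}
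where $\widetilde p$ is a polynomial of degree at most $m+1$ with coefficients in $D(A)$. By analyticity, the traces of \eqref{poly} for the two pairs agree for all $t>0$. The last term tends to zero as $t\to\infty$, so the polynomial parts have the same trace. Therefore so do the last terms.

In both cases two Dirichlet series with values in $L^2(\Gamma)$ coincide. They converge absolutely for $t>0$ by \eqref{weyl}, so their coefficients coincide. This is \eqref{match}.
\end{proof}

\subsection{Uniqueness of the Source in a Known Medium}

\begin{Lemma}\label{known}
Let $a\in C^1_+(\overline\Omega)$. Then the linear map $F\mapsto\mathcal M(a,F)$ is injective on $L^2(\Omega)$.
\end{Lemma}

\begin{proof}
Suppose that $\mathcal M(a,F)=0$. By Lemma \ref{spectral}, each $P(\lambda)h$ has zero Cauchy data on $\Gamma$. Thus $h=0$ by (U1). In case (G1) it follows that $f_0$ is constant and $u=f_0\int_0^tg$, so $f_0=0$.

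In case (G2), \eqref{poly} gives $u=\sum_{k=1}^{m+1}u_kt^k/k!$, where every $u_k$ has zero Cauchy data on $\Gamma$. Put $u_{m+2}=0$ and $G_{m+1}=0$. Comparing powers of $t$ in \eqref{direct}, we find
\[
au_1=FG_0,\qquad \Delta u_k=au_{k+1}-\frac{G_k}{G_0}\,au_1,\qquad 1\le k\le m+1.
\]
By (U1), $(u_1,\dots,u_{m+1})=0$. In both cases $FG_0=0$, and $G_0\ne0$ almost everywhere.
\end{proof}

It remains to determine $a$ from \eqref{match}.

\section{Uniqueness for Generic Admissible Sources}\label{s3}

\subsection{Oscillating Sources}
We extend functions on $\Omega$ by zero.

\begin{Definition}
A function $H\in L^\infty_{\rm loc}(\Omega)$ \emph{oscillates at} $(y,\xi)\in\Omega\times(\R^N\setminus\{0\})$ if there is $c>0$ such that
\begin{equation}\label{osc}
\limsup_{n\to\infty}\Big|\int_{\R^N}H(y+X/n)\,e^{\ii n\xi\cdot X}\,\zeta(X)\,dX\Big|\ge c\,\|\zeta\|_{L^1(\R^N)}
\end{equation}
for all complex-valued $\zeta\in C_c(\R^N)$. It is \emph{oscillating} if such points $(y,\xi)$ are dense in $\Omega\times\R^N$.
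\end{Definition}

If $H$ is bounded, it is enough to check \eqref{osc} on a dense subset of $L^1(\R^N)$, and it then holds for all $\zeta\in L^1(\R^N)$. Oscillation at $(y,\xi)$ is preserved when $H$ is multiplied by a function that is continuous and nonzero at $y$. By the Riemann--Lebesgue lemma, it is also preserved when a function continuous at $y$ is added.

\begin{Lemma}\label{baire}
The oscillating functions form a residual subset of $\mathcal F$.
\end{Lemma}

\begin{proof}
Put $c=(d_2-d_1)/4$. Fix $y\in\Omega$ and $\xi\ne0$ with rational coordinates, an integer $k\ge1$, and a function $\zeta$ from a countable subset of $C_c(\R^N)$ that is dense in $L^1$. Let $I_n(H)$ be the integral in \eqref{osc}. The set
\[
\mathcal O=\{F\in\mathcal F:\ |I_n(F)|>c\|\zeta\|_{L^1}-1/k\ \text{ for some }n\ge k\}
\]
is open. Given $F\in\mathcal F$ and a large $n$, let $F_n=F$ outside $y+n^{-1}\supp\zeta$, and let
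\[
F_n(y+X/n)=\frac{d_1+d_2}2+2c\cos\big(n\xi\cdot X+\arg\zeta(X)\big),\qquad X\in\supp\zeta,
\]
with $\arg0=0$. Then $F_n\in\mathcal F$ and $F_n\to F$ in $L^2$. The Riemann--Lebesgue lemma gives $I_n(F_n)\to c\|\zeta\|_{L^1}$. Hence $\mathcal O$ is dense. A function that lies in all these countably many sets oscillates at every rational $(y,\xi)$.
\end{proof}

\begin{Theorem}\label{main1}
Suppose that $\Gamma$ is a $C^\infty$ hypersurface. Let $a_1,a_2\in C^\infty_+(\overline\Omega)$ and $F_1,F_2\in L^\infty(\Omega)$, and let $F_1$ be oscillating. If $\mathcal M(a_1,F_1)=\mathcal M(a_2,F_2)$, then $a_1=a_2$ and $F_1=F_2$.

In particular, this holds for all $F_1$ in a residual subset of $\mathcal F$ that is independent of $a_1$, $G$, $\Gamma$ and $T$.
\end{Theorem}

For the rest of this section we assume the hypotheses of the theorem and the equality of the data. Define
\[
W_\ell(t)=\cos\big(t\sqrt{A_\ell}\big)A_\ell^{-1}h_\ell,\qquad H_\ell=a_\ell h_\ell .
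\]
Then $W_\ell\in C(\R;D(A_\ell))\cap C^2(\R;L^2(\Omega))$, and by \eqref{match}
\begin{equation}\label{waves}
a_\ell\,\partial_t^2W_\ell=\Delta W_\ell,\quad \partial_tW_\ell(0)=0,\quad -\Delta W_\ell(0)=H_\ell,\quad W_1=W_2\ \text{ on }\Gamma\times\R .
\end{equation}
By \eqref{defh} and interior elliptic regularity, $H_\ell-F_\ell G_0$ is continuous in $\Omega$. Hence $H_1$ and $H_2$ are locally bounded, and $H_1$ is oscillating.

\subsection{Local Determination of the Heat Capacity}

\begin{Proposition}\label{local}
Choose Euclidean coordinates $x=(x',x_N)$, and let $S=\{x_N=\varphi(x')\}$ be a smooth hypersurface with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Suppose that one of the following holds near the origin:
\begin{itemize}
\item[(i)] $S\subset\Gamma$ and $\Omega=\{x_N>\varphi(x')\}$;
\item[(ii)] $0\in\Omega$, and in $\{x_N<\varphi(x')\}$ we have $a_1=a_2$ and $W_1(t)=W_2(t)$ for all $t$.
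\end{itemize}
Then $a_1=a_2$ in $\{x_N>\varphi(x')\}$ near the origin.
\end{Proposition}

\begin{proof}
\emph{Step 1: Phases and amplitudes.} Let $\theta=(\eta,\tau)\in\R^{N-1}\times\R$ range over a small open convex cone $\mathcal C$ about $e_N=(0,1)$. In a small cylinder $D$ about the origin, the method of characteristics gives smooth solutions of
\[
|\nabla_x\Phi_\ell|^2=\tau^2a_\ell(x),\qquad \Phi_\ell|_S=x'\cdot\eta,\qquad \partial_{x_N}\Phi_\ell>0,
\]
homogeneous of degree one in $\theta$. Let $D_+$ be the part of $D$ above $S$, and put
\[
s_\ell(x,\theta)=\nabla_\theta\Phi_\ell(x,\theta).
\]
At $x=0$ we have $\nabla_x\Phi_\ell=(\eta,(\tau^2a_\ell(0)-|\eta|^2)^{1/2})$. Thus $\partial_xs_\ell(0,e_N)$ is the diagonal matrix with entries $1,\dots,1,\sqrt{a_\ell(0)}$. Shrink $D$ and $\mathcal C$ so that $\partial_xs_\ell$ stays close to this matrix. Then $s_\ell(\cdot,\theta)$ is bi-Lipschitz on $D$, uniformly in $\theta$. It equals $(x',0)$ on $S$, and its last component is positive exactly on $D_+$.

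Fix $\chi\in C_c^\infty(D)$ with $\chi=1$ on a neighborhood $D'$ of $0$. All the sets $s_\ell(D',\theta)$ contain a fixed ball $\{|s|<\varepsilon_0\}$. Choose a cylinder $D''\subset D'$ about $0$ on which $|s_1|<\varepsilon_0$, and define a smooth map $Y:D''\times\mathcal C\to D'$ by
\begin{equation}\label{defY}
s_2(Y(x,\theta),\theta)=s_1(x,\theta).
\end{equation}
The map $Y(\cdot,\theta)$ fixes the points of $S$ and preserves its two sides.

Next we solve the usual transport equations along the characteristics. With $K=N+2$ they give amplitudes $b_\ell=\sum_{k=0}^Kb_{\ell,k}(x,\theta)$, where $b_{\ell,k}$ is homogeneous of degree $-k$, such that
\begin{equation}\label{wkb}
\begin{aligned}
(\Delta+\tau^2a_\ell)(e^{\ii\Phi_\ell}b_\ell)&=O(\tau^{-K})&&\text{in }D,\\
\partial_\nu(e^{\ii\Phi_\ell}b_\ell)&=\ii\tau e^{\ii x'\cdot\eta}+O(\tau^{-K})&&\text{on }S .
\end{aligned}
\end{equation}
Here $\nu$ is the outer normal of $D_+$. The second line is obtained from the initial values $b_{\ell,0}=\tau/\partial_\nu\Phi_\ell$ and $b_{\ell,k}=\ii\,\partial_\nu b_{\ell,k-1}/\partial_\nu\Phi_\ell$ on $S$. The leading amplitude $b_{\ell,0}$ does not vanish. In case (ii) the two constructions coincide on and below $S$.

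\emph{Step 2: Wave packets.} Fix $x_1\in D''\cap D_+$ and $\theta_0\in\mathcal C$. Put
\[
x_2=Y(x_1,\theta_0),\quad s_0=s_1(x_1,\theta_0),\quad \xi_\ell=\nabla_x\Phi_\ell(x_\ell,\theta_0),\quad Q_\ell=\partial_\theta^2\Phi_\ell(x_\ell,\theta_0),
\]
and let $r>0$ be the last component of $s_0$. We assume that $H_1$ oscillates at $(x_1,\xi_1)$. This is true for a dense set of $(x_1,\theta_0)$, because $(x,\theta)\mapsto(x,\nabla_x\Phi_1)$ is a local diffeomorphism.

For a complex-valued $\omega\in C_c^\infty(\R^N)$ and large $n$, define
\[
v_\ell(x,t)=\int e^{\ii(\Phi_\ell(x,\theta)+t\tau-s_0\cdot\theta)}\,b_\ell(x,\theta)\,\omega\Big(\frac{\theta-n^2\theta_0}{n}\Big)d\theta .
\]
Substitute $\theta=n^2\theta_0+n\Theta$. By homogeneity and Taylor's formula,
\[
\Phi_\ell(x,\theta)=n^2\Phi_\ell(x,\theta_0)+n\,s_\ell(x,\theta_0)\cdot\Theta+R_{\ell,n}(x,\Theta).
\]
For $\Theta\in\supp\omega$, the remainder $R_{\ell,n}$ is bounded with all its derivatives, uniformly in $n$, and it tends to $\frac12\partial_\theta^2\Phi_\ell(x,\theta_0)\Theta\cdot\Theta$. Integration by parts in $\Theta$ therefore gives, for every $M$,
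\begin{equation}\label{decay}
|v_\ell(x,t)|\le C_M\,n^N\big(1+n|s_\ell(x,\theta_0)+te_N-s_0|\big)^{-M}.
\end{equation}
Each derivative in $x$ or $t$ costs at most a further factor $n^2$.

Euler's identity gives $\Phi_\ell(x_\ell,\theta_0)=s_0\cdot\theta_0$. Expanding also in $x$, we obtain, for each $X\in\R^N$,
\begin{equation}\label{profile}
n^{-N}e^{-\ii n\xi_\ell\cdot X}\,v_\ell(x_\ell+X/n,0)\longrightarrow\zeta_\ell(X),
\end{equation}
where
\[
\zeta_\ell(X)=b_{\ell,0}\,e^{\frac\ii2\partial_x^2\Phi_\ell X\cdot X}\int e^{\ii(\partial_xs_\ell X)\cdot\Theta}\,e^{\frac\ii2Q_\ell\Theta\cdot\Theta}\,\omega(\Theta)\,d\Theta
\]
and the coefficients are evaluated at $(x_\ell,\theta_0)$. By \eqref{decay}, the left side of \eqref{profile} is bounded by $C_M(1+|X|)^{-M}$. Write $\|\omega\|_{\mathcal W}=\|\widehat\omega\|_{L^1}$. A linear change of variables shows that
\begin{equation}\label{norms}
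\|\zeta_\ell\|_{L^1}=C_\ell\,\big\|e^{\frac\ii2Q_\ell\Theta\cdot\Theta}\omega\big\|_{\mathcal W},
\end{equation}
with $C_\ell>0$ independent of $\omega$.

\emph{Step 3: Green's formula.} Put $V_\ell=\chi\,\partial_tv_\ell$. For $0\le t\le2r$ we have $|s_0-te_N|\le|s_0|<\varepsilon_0$, whereas $|s_\ell|\ge\varepsilon_0$ outside $D'$. By \eqref{decay}, every term containing a derivative of $\chi$ is then $O(n^{-\infty})$. With \eqref{wkb} this gives
\[
(a_\ell\partial_t^2-\Delta)V_\ell=o(1)\ \text{ in }D_+,\qquad \partial_\nu V_1-\partial_\nu V_2=o(1)\ \text{ on }S,
\]
uniformly for $0\le t\le2r$. At $t=2r$, the last component of $s_\ell+te_N-s_0$ is at least $r$ on $D_+$, so $V_\ell$ and $\partial_tV_\ell$ are $O(n^{-\infty})$ there. Multiply the wave equation in \eqref{waves} by $V_\ell$ and integrate by parts over $D_+\times(0,2r)$. We get
\begin{equation}\label{green}
\int_{D_+}a_\ell W_\ell(0)\,\partial_tV_\ell(0)\,dx=\int_0^{2r}\!\!\int_S\big(V_\ell\,\partial_\nu W_\ell-W_\ell\,\partial_\nu V_\ell\big)\,dS\,dt+o(1).
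\end{equation}
The right sides for $\ell=1$ and $\ell=2$ differ by $o(1)$. Indeed, in case (i) we have $\partial_\nu W_\ell=0$ and $W_1=W_2$ on $S$. In case (ii) the functions $W_\ell(t)\in H^2_{\rm loc}(\Omega)$ have the same Cauchy data on $S$, and so do the $V_\ell$.

Choose $\chi_\ell\in C_c^\infty(D_+)$, independent of $\omega$, with $\chi_\ell=1$ near $x_\ell$. By \eqref{wkb} and \eqref{decay}, $a_\ell\partial_tV_\ell(0)=\Delta(\chi_\ell v_\ell(0))+o(1)$ uniformly on $D_+$. Since $-\Delta W_\ell(0)=H_\ell$, formula \eqref{green} yields
\[
\int\chi_1H_1\,v_1(x,0)\,dx=\int\chi_2H_2\,v_2(x,0)\,dx+o(1).
\]
By \eqref{profile} and dominated convergence, the integral with index $\ell$ equals
\[
\int(\chi_\ell H_\ell)(x_\ell+X/n)\,e^{\ii n\xi_\ell\cdot X}\,\zeta_\ell(X)\,dX+o(1).
\]
We apply \eqref{osc} for $\ell=1$ and the boundedness of $\chi_2H_2$ for $\ell=2$. This gives $c\|\zeta_1\|_{L^1}\le\|\chi_2H_2\|_{L^\infty}\|\zeta_2\|_{L^1}$.

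\emph{Step 4: Equality of the Hessians.} Use \eqref{norms}, and replace $\omega$ by $e^{-\frac\ii2Q_2\Theta\cdot\Theta}\omega$. We obtain
\[
\big\|e^{\frac\ii2(Q_1-Q_2)\Theta\cdot\Theta}\omega\big\|_{\mathcal W}\le C\|\omega\|_{\mathcal W}
\]
for all $\omega\in C_c^\infty(\R^N)$, and by density for all Schwartz functions. Take $\omega=e^{-\varepsilon|\Theta|^2/2}$. If $\mu_1,\dots,\mu_N$ are the eigenvalues of the real symmetric matrix $Q_1-Q_2$, evaluation of the Gaussian integrals gives
\[
\prod_{k=1}^N\big(1+\mu_k^2/\varepsilon^2\big)^{1/4}\le C .
\]
Letting $\varepsilon\to0$, we find $Q_1=Q_2$. By continuity, this holds for all $x_1\in D''\cap D_+$ and $\theta_0\in\mathcal C$.

\emph{Step 5: The map $Y$ is the identity.} Differentiating \eqref{defY} in $\theta$ gives $\partial_xs_2\,\partial_\theta Y=Q_1-Q_2=0$. Thus $Y=Y(x)$ on $D''\cap D_+$, and Euler's identity turns \eqref{defY} into $\Phi_2(Y(x),\theta)=\Phi_1(x,\theta)$. Differentiate in $x$ and use the two eikonal equations. We obtain
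\begin{equation}\label{conf}
a_2(Y(x))\,|DY(x)^{\mathsf T}\xi|^2=a_1(x)\,|\xi|^2
\end{equation}
for $\xi=(\nabla_x\Phi_2)(Y(x),\theta)$. These vectors fill an open cone, so \eqref{conf} holds for all $\xi\in\R^N$. Hence $Y$ is conformal. It is smooth up to $S$, fixes $S$ pointwise and preserves the side of $S$. Since $N\ge2$, it follows that $DY=I$ on $S$.

If $N=2$, then $Y$ is holomorphic and $Y(z)-z$ vanishes on a boundary arc, so $Y$ is the identity. If $N\ge3$, then $Y$ is a M\"obius map by Liouville's theorem. The derivative of a non-affine M\"obius map has the form $c|x-x_*|^{-2}O(I-2ee^{\mathsf T})$, with $O$ orthogonal and $e=(x-x_*)/|x-x_*|$. It takes any given value at no more than two points. So $Y$ is affine, and is again the identity. Now \eqref{conf} gives $a_1=a_2$ on $D''\cap D_+$.
\end{proof}

\subsection{Global Uniqueness}

\begin{proof}[Proof of Theorem \ref{main1}]
Let $U$ be the largest open subset of $\Omega$ on which $a_1=a_2$ and all the differences $E_\lambda=P_1(\lambda)h_1-P_2(\lambda)h_2$ vanish. On $U$ we have $W_1(t)=W_2(t)$ for all $t$. On any open set where $a_1=a_2$, we have $(\Delta+\lambda a_1)E_\lambda=0$.

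By case (i) of Proposition \ref{local}, $a_1=a_2$ near a point of $\Gamma$. By \eqref{match} and (U1), all $E_\lambda$ vanish there. Thus $U$ is not empty. Suppose that $U\ne\Omega$. Since $\Omega$ is connected, there is an open ball $B\subset U$ with $\overline B\subset\Omega$ whose boundary contains a point $p\notin U$. Case (ii), applied with $S=\partial B$ near $p$, shows that $a_1=a_2$ in a ball about $p$. By (U1), all $E_\lambda$ vanish in that ball. So $p\in U$, a contradiction.

Hence $a_1=a_2$ in $\Omega$, and $F_1=F_2$ by Lemma \ref{known}. The last assertion is Lemma \ref{baire}.
\end{proof}

\section{Reconstruction of the Heat Capacity and the Source Term}\label{s4}

We now give a different argument, which applies to smooth sources and leads to a reconstruction method. In this section the capacities are only $C^1$, and $\Gamma$ is any nonempty open part of the Lipschitz boundary.

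\subsection{Travel Times}
The $a$-length of a rectifiable path is $\int\sqrt a\,ds$. For $x\in\Omega$, let $\rho_a(x)$ be the infimum of the $a$-lengths of paths that join $x$ to a point of $\Gamma$ and otherwise lie in $\Omega$. This is the travel time to $\Gamma$ for the equation $a\,\partial_t^2w=\Delta w$. The function $\rho_a$ is Lipschitz, tends to zero at $\Gamma$, and satisfies
\begin{equation}\label{eik}
|\nabla\rho_a|^2=a\quad\text{a.e. in }\Omega .
\end{equation}
We define
\[
\mathcal R(a)=\int_\Omega\rho_a(x)\,dx .
\]
By finite speed of propagation, if $f\in L^2(\Omega)$ has compact support in $\Omega$, then $\cos(t\sqrt A)f$ vanishes at all points whose travel time to $\supp f$ exceeds $|t|$.

The next lemma is the usual global form of (U2); see \cite{KKL} for smooth media. We include a proof for the present regularity.

\begin{Lemma}\label{holmgren}
Let $a\in C^1_+(\overline\Omega)$, $f\in D(A)$ and $w(t)=\cos(t\sqrt A)f$. If $w=0$ on $\Gamma\times(-r,r)$, then $f=0$ in $\{\rho_a<r\}$.
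\end{Lemma}

\begin{proof}
Fix $z\in\Gamma$ and a small ball $V$ about $z$. Put $O=\Omega\cup V$. The zero extension of $w$ solves the wave equation in $O\times(-r,r)$. Let $Z$ be its support in this set. For $\varepsilon>0$, the function
\[
d(x)=\min\big\{\sqrt{t^2+\varepsilon^2}:\ (x,t)\in Z\ \text{ or }\ |t|=r\big\}
\]
is lower semicontinuous on $O$. Let $\overline{B(x,2R)}\subset O$, and let $L>\sqrt a$ on this closed ball. We claim that
\begin{equation}\label{lip}
d(x)\le d(\tilde x)+L|x-\tilde x|\qquad\text{if }|x-\tilde x|\le R .
\end{equation}

Suppose not. Choose a smooth function $p$ on $[0,2R]$ with $p(s)=Ls$ for $s\le R$, $p'\ge L$ and $p(2R)>d(x)$. The minimum $\mu$ of $d(y)+p(|y-x|)$ over the closed ball is less than $d(x)$. It is therefore attained at a point $y_0$ with $0<|y_0-x|<2R$. Since $d(y_0)<d(x)$, there is $(y_0,t_0)\in Z$ with $d(y_0)=(t_0^2+\varepsilon^2)^{1/2}$. Near this point the function
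\[
\Psi(y,t)=\sqrt{t^2+\varepsilon^2}+p(|y-x|)-\mu
\]
is smooth and is nonnegative on $Z$. It vanishes at $(y_0,t_0)$, and $|\nabla_y\Psi|\ge L>\sqrt a\,|\partial_t\Psi|$. By (U2), $(y_0,t_0)\notin Z$. This contradiction proves \eqref{lip}.

It follows that $d$ is continuous, and that it changes along a path in $O$ by at most the $a$-length of the path. On $V\setminus\overline\Omega$ we have $d>r$, so $d(z)\ge r$. If $x$ is joined to $z$ by a path of $a$-length $l<r$, then $d(x)\ge r-l$. Taking $\varepsilon<r-l$, we see that $(x,0)\notin Z$. As $z\in\Gamma$ was arbitrary, the lemma follows.
\end{proof}

\subsection{A Minimum Principle for the Inverse Problem}

\begin{Definition}
A pair $(a,F)\in C^1_+(\overline\Omega)\times L^2(\Omega)$ is \emph{fully excited} if there are $\kappa\in(0,1/2)$ and $j_0\ge0$ such that, for all $j>j_0$, the eigenvalue $\lambda_j$ is simple and the amplitude \eqref{defc} satisfies
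\begin{equation}\label{excited}
|c_j|\ge\exp(-\lambda_j^\kappa).
\end{equation}
\end{Definition}

The definition does not involve $\Gamma$. In particular, the eigenfunctions may be exponentially small there.

\begin{Theorem}\label{main2}
Let $(a_1,F_1)$ be fully excited. Let $(a_2,F_2)\in C^1_+(\overline\Omega)\times L^2(\Omega)$ be any pair with $\mathcal M(a_2,F_2)=\mathcal M(a_1,F_1)$. Then
\begin{equation}\label{compare}
\rho_{a_2}\ge\rho_{a_1}\quad\text{in }\Omega,
\end{equation}
and $\mathcal R(a_2)>\mathcal R(a_1)$ unless $(a_2,F_2)=(a_1,F_1)$. In particular, two fully excited pairs with the same data coincide.
\end{Theorem}

\begin{proof}
\emph{Step 1: Transfer of eigenfunctions.} Let $\lambda_j$, $\phi_j$ and $c_j$ refer to the first pair. For $j>j_0$ we have $P_1(\lambda_j)h_1=c_j\phi_j$. Put $\psi_j=c_j^{-1}P_2(\lambda_j)h_2$. These functions are orthogonal for $(\cdot,\cdot)_{a_2}$. By \eqref{match} and \eqref{excited},
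\begin{equation}\label{psi}
A_2\psi_j=\lambda_j\psi_j,\qquad \psi_j=\phi_j\ \text{ on }\Gamma,\qquad \|\psi_j\|_{L^2(\Omega)}\le C\exp(\lambda_j^\kappa).
\end{equation}

Suppose that \eqref{compare} fails. Then there are $y\in\Omega$ and $r,\varepsilon>0$ such that, with $B_k=B(y,k\varepsilon)$,
\[
\overline{B_3}\subset\{x\in\Omega:\ \rho_{a_2}(x)<r<\rho_{a_1}(x)\}.
\]

\emph{Step 2: A localized state with a nonzero harmonic moment.} Since $N\ge2$, the harmonic polynomials form an infinite-dimensional space. Choose one, $H$, whose restriction to $B_1$ is not a linear combination of $\phi_0,\dots,\phi_{j_0}$. Then there is $f\in L^2(\Omega)$, supported in $\overline{B_1}$, with
\[
(f,\phi_j)_{a_1}=0\quad(0\le j\le j_0),\qquad (f,H)_{a_1}\ne0 .
\]
Fix $\kappa'\in(2\kappa,1)$. There are even functions $0\le b\in C_c^\infty(\R)$, supported arbitrarily close to $0$, with $\int b=1$ and $|\widehat b(\mu)|\le C\exp(-|\mu|^{\kappa'})$. Any such bump function of Gevrey order in $(1,1/\kappa')$ has this decay; see \cite[Section 1.3]{Ho} for their existence. Put $\beta_j=\widehat b(\sqrt{\lambda_j})\,(f,\phi_j)_{a_1}$ and
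\[
w_1=\int b(t)\cos\big(t\sqrt{A_1}\big)f\,dt=\sum_{j>j_0}\beta_j\phi_j,\qquad w_2=\sum_{j>j_0}\beta_j\psi_j .
\]
By \eqref{psi} and $\kappa'>2\kappa$, the series for $w_\ell$ converges in $D(A_\ell)$. If the support of $b$ is small enough, then finite speed of propagation and continuity in $t$ give
\begin{equation}\label{moment}
\supp w_1\subset B_2,\qquad (w_1,H)_{a_1}\ne0 .
\end{equation}

\emph{Step 3: The support of $w_2$.} By \eqref{psi}, the two waves $\cos(t\sqrt{A_\ell})w_\ell$ have the same trace on $\Gamma\times\R$. Since $\rho_{a_1}>r$ on $\supp w_1$, this trace vanishes for $|t|<r$. Lemma \ref{holmgren}, applied in the second medium, gives
\[
w_2=0\quad\text{in }U=\{\rho_{a_2}<r\}\supset\overline{B_3}.
\]

\emph{Step 4: The static potentials.} Put
\[
p_1=\sum_{j>j_0}\lambda_j^{-1}\beta_j\phi_j,\qquad p_2=\sum_{j>j_0}\lambda_j^{-1}\beta_j\psi_j,\qquad p=p_1-p_2 .
\]
Then $-\Delta p_\ell=a_\ell w_\ell$ with zero Neumann data. By \eqref{psi}, $p$ has zero Cauchy data on $\Gamma$. By Step 3,
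\[
-\Delta p=a_1w_1\quad\text{in }U .
\]
In particular, $p$ is harmonic in $U\setminus\overline{B_2}$.

The point $y$ is joined to some $z\in\Gamma$ by a path of $a_2$-length less than $r$. Except for its endpoint, this path lies in $U$. Its final part joins the shell $B_3\setminus\overline{B_2}$ to $z$ without meeting $\overline{B_2}$. The set $U\setminus\overline{B_2}$ also contains all points of $\Omega$ near $z$, and the shell is connected because $N\ge2$. By (U1), $p=0$ in the shell. Hence $p|_{B_3}$ has compact support, and
\[
(w_1,H)_{a_1}=-\int_{B_3}H\,\Delta p\,dx=-\int_{B_3}p\,\Delta H\,dx=0 .
\]
This contradicts \eqref{moment} and proves \eqref{compare}.

\emph{Step 5: The case of equality.} If $\mathcal R(a_2)\le\mathcal R(a_1)$, then \eqref{compare} and continuity give $\rho_{a_2}=\rho_{a_1}$. Thus $a_2=a_1$ by \eqref{eik}, and $F_2=F_1$ by Lemma \ref{known}. If both pairs are fully excited, we may number them so that $\mathcal R(a_2)\le\mathcal R(a_1)$.
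\end{proof}

\begin{Remark}
The restriction $N\ge2$ is necessary. Let $\Omega=(0,1)$, $\Gamma=\{0\}$, $G=1$, and $a_2(x)=a_1(1-x)\not\equiv a_1(x)$. The sources
\[
F_1=a_1\sum_{j\ge0}c_j\phi_j(x),\qquad F_2=a_2\sum_{j\ge0}c_j\frac{\phi_j(0)}{\phi_j(1)}\,\phi_j(1-x)
\]
give the same data. Gronwall's inequality for $(\phi_j')^2+\lambda_ja_1\phi_j^2$ shows that $|\phi_j(0)/\phi_j(1)|$ is bounded above and away from zero. So with $c_j=(1+j)^{-1}$ both pairs are fully excited.
\end{Remark}

\subsection{Genericity of Full Excitation}
Let $e_k$, $k\in\mathbb N_0^N$, be the orthonormal cosine basis of a cube containing $\Omega$, and let $Z_k$ be independent random variables, uniform on $[-1,1]$. Fix numbers $\alpha_k>0$ such that $\sum\alpha_k<\infty$ and, for every $\varepsilon>0$, $\log(1/\alpha_k)=o(|k|^\varepsilon)$ as $|k|\to\infty$. Put
\[
\Xi=\sum_k\alpha_kZ_ke_k .
\]
An example is $\alpha_k=\delta\exp(-\log^2(2+|k|))$. In that case $\Xi$ is smooth, and it tends to zero in $C^\infty(\overline\Omega)$ as $\delta\to0$. The law of $\Xi$ does not depend on $a$ or $G$.

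\begin{Theorem}\label{generic}
Let $1\le n\le\infty$. The capacities for which all eigenvalues are simple form a residual subset of $C^n_+(\overline\Omega)$. For every such $a$ and every $F_0\in L^2(\Omega)$, the pair $(a,F_0+\Xi)$ is almost surely fully excited.
\end{Theorem}

\begin{proof}
The first assertion follows from the argument of Albert \cite{Al}, which we recall. The eigenvalues depend continuously on $a$, so the set where $\lambda_1,\dots,\lambda_J$ are simple is open. Let $\lambda>0$ be a multiple eigenvalue, with an orthonormal basis $\phi_p$ of its eigenspace. Replace $a$ by $a+sb$, where $b\in C_c^\infty(\Omega)$. By Rellich's perturbation theorem, the derivatives at $s=0$ of the branches issuing from $\lambda$ are the eigenvalues of the matrix $(-\lambda\int b\phi_p\phi_q\,dx)_{p,q}$. By (U1), $\phi_p\phi_q\not\equiv0$. We can thus choose $b$ so that an off-diagonal entry is nonzero, and then $\lambda$ splits. Finitely many small perturbations of this kind make $\lambda_1,\dots,\lambda_J$ simple. So the open set above is dense for every $J$.

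For the second assertion, let $q_j$ be as in \eqref{defc}, and let $j$ be large. The exponents $M_1,M_2,M_3$ below do not depend on $j$. Assumption \ref{ass} gives $|q_j|\ge|G_0\phi_j|/2$, and shows that the set $\{|G_0|<\varepsilon\}$ has measure at most $C\varepsilon^\beta$. By \eqref{weyl},
\[
(\max a)^{-1}\le\int_\Omega\phi_j^2\,dx\le4\varepsilon^{-2}\|q_j\|_{L^2}^2+C\varepsilon^\beta\lambda_j^{N/2}.
\]
Taking $\varepsilon=\lambda_j^{-N/\beta}$, we get $\|q_j\|_{L^2}\ge\lambda_j^{-M_1}$.

The space $H^\sigma\cap L^\infty$ is an algebra, and extension by zero is bounded on $H^\sigma(\Omega)$ because $\sigma<1/2$. Hence the coefficients $q_{j,k}=\int_\Omega q_je_k\,dx$ satisfy
\[
\sum_k(1+|k|)^{2\sigma}q_{j,k}^2\le\lambda_j^{M_2}.
\]
At least half of $\|q_j\|^2_{L^2}$ therefore comes from indices $k$ with $|k|$ bounded by a fixed power of $\lambda_j$. So there is $k=k(j)$ with $|k|\le\lambda_j^{M_3}$ and $|q_{j,k}|\ge\lambda_j^{-M_3}$.

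Condition on all the random variables except this $Z_k$. Then $c_j$ is uniformly distributed on an interval of length $2\alpha_k|q_{j,k}|$. For large $j$ it follows that
\[
\mathbb P\big(|c_j|<\exp(-\lambda_j^{1/4})\big)\le\frac{\exp(-\lambda_j^{1/4})}{\alpha_k|q_{j,k}|}\le\exp\big(-\tfrac12\lambda_j^{1/4}\big).
\]
These probabilities are summable by \eqref{weyl}. The Borel--Cantelli lemma gives \eqref{excited} with $\kappa=1/4$.
\end{proof}

\subsection{Convergence of the Regularized Minimizers}
Let $\mathcal A$ be a compact subset of $C^1_+(\overline\Omega)$. For noisy data $\widetilde u\in L^2(\Gamma_T)$ and $\gamma>0$, consider
\begin{equation}\label{functional}
J_\gamma(a,F)=\frac12\|\mathcal M(a,F)-\widetilde u\|^2_{L^2(\Gamma_T)}+\gamma\,\mathcal R(a),\qquad(a,F)\in\mathcal A\times\mathcal F .
\end{equation}
No spectral condition is imposed on the pairs over which we minimize.

\begin{Theorem}\label{tikh}
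The functional \eqref{functional} has a minimizer. Let $(a^*,F^*)\in\mathcal A\times\mathcal F$ be fully excited, and suppose that
\[
\|\widetilde u_n-\mathcal M(a^*,F^*)\|_{L^2(\Gamma_T)}\le\delta_n,\qquad\gamma_n\to0,\qquad\delta_n^2/\gamma_n\to0 .
\]
If $(a_n,F_n)$ is any minimizer for $\widetilde u_n$ and $\gamma_n$, then $a_n\to a^*$ in $C^1(\overline\Omega)$ and $F_n\rightharpoonup F^*$ weakly in $L^2(\Omega)$.
\end{Theorem}

\begin{proof}
With the weak topology on $\mathcal F$, the set $\mathcal A\times\mathcal F$ is sequentially compact. Along a convergent sequence, the solutions of \eqref{direct} are bounded in $H^1(\Omega_T)$ by \eqref{energy}. Passing to the limit in the weak formulation shows that they converge weakly to the solution for the limit pair. The trace map is compact, so $\mathcal M$ is continuous into $L^2(\Gamma_T)$. The functional $\mathcal R$ is continuous because $\rho_a\le\rho_{a'}\max\sqrt{a/a'}$. Hence minimizers exist.

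Comparison with $(a^*,F^*)$ gives
\[
\frac12\|\mathcal M(a_n,F_n)-\widetilde u_n\|^2_{L^2(\Gamma_T)}+\gamma_n\mathcal R(a_n)\le\frac12\delta_n^2+\gamma_n\mathcal R(a^*).
\]
Every limit point $(a,F)$ therefore satisfies $\mathcal M(a,F)=\mathcal M(a^*,F^*)$ and $\mathcal R(a)\le\mathcal R(a^*)$. By Theorem \ref{main2} it equals $(a^*,F^*)$, so the whole sequence converges.
\end{proof}

\begin{Remark}
Theorems \ref{main1} and \ref{main2} also apply to photoacoustic tomography in a reflecting cavity. There one measures $w(s)=\cos(s\sqrt A)f$ on $\Gamma\times(0,\infty)$, and both the speed $a^{-1/2}$ and the initial pressure $f$ are unknown. Since
\[
e^{-tA}f=(\pi t)^{-1/2}\int_0^\infty e^{-s^2/(4t)}w(s)\,ds,
\]
these data determine $\mathcal M(a,af)$ for $G=1$. Moreover, $af$ is oscillating whenever $f$ is.
\end{Remark}

\section{Conclusions}\label{s5}

Under Assumption \ref{ass}, one temperature record on a small patch generically determines both the heat capacity and the source, with no hypothesis on the rays of the medium. We proved this in two senses. For a residual set of admissible sources, a smooth patch and every smooth capacity, no other smooth capacity and bounded source give the same record. For fully excited pairs, which include almost all of our smooth random sources in a generic medium, the true pair is the unique one with the least travel times, and it is the limit of the minimizers of \eqref{functional}.

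Two questions are left open. Theorem \ref{main2} does not exclude a second explanation of the data by a slower medium that is not fully excited, and we do not know whether this can occur for $N\ge2$. Also, our arguments give no stability estimate or convergence rate for the joint problem.

\end{document}
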